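# A short proof of the ratio matching theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratio matching estimates a non-normalized model of binary data by comparing probability ratios in the model and in the data. It rests on a theorem of Hyvärinen, by which the objective function equals, up to a constant, the expectation of a function of the model alone. We prove this theorem by pairwise cancellation. Flipping one variable reverses the sign of the matching error and preserves a certain weight, so the expected squared error is a difference of two expected squares. The proof needs no conditional expectations, scoring rules or Bregman divergences. It gives the constant explicitly and allows zero probabilities in the data.

*Key words:* Ratio matching, score matching, non-normalized models, binary data

## 1 Introduction

A model for a binary random vector $\mathbf{x}\in\{-1,+1\}^n$ is often specified as

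$$P(\boldsymbol{\xi};\boldsymbol{\theta})=\frac{1}{Z(\boldsymbol{\theta})}Q(\boldsymbol{\xi};\boldsymbol{\theta}), \tag{1}$$

where $Q$ is cheap to evaluate but the normalization constant $Z$ is a sum of $2^n$ terms. For continuous data, score matching [1] eliminates $Z$ by differentiating the log-density. Its binary counterpart, ratio matching [2], eliminates $Z$ by dividing the probabilities of neighbouring points.

Let $P_{\mathbf{x}}$ be the distribution of the data, let $\boldsymbol{\xi}_{-i}$ be $\boldsymbol{\xi}$ with the sign of its $i$-th entry flipped, and put

$$g(u)=\frac{1}{1+u}. \tag{2}$$

The objective function of ratio matching is

$$
\begin{aligned}
J_{RM}(\boldsymbol{\theta})=\frac12\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}(\boldsymbol{\xi})\sum_{i=1}^n\Bigg\{&\left[g\!\left(\frac{P_{\mathbf{x}}(\boldsymbol{\xi})}{P_{\mathbf{x}}(\boldsymbol{\xi}_{-i})}\right)-g\!\left(\frac{Q(\boldsymbol{\xi};\boldsymbol{\theta})}{Q(\boldsymbol{\xi}_{-i};\boldsymbol{\theta})}\right)\right]^2\\
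+&\left[g\!\left(\frac{P_{\mathbf{x}}(\boldsymbol{\xi}_{-i})}{P_{\mathbf{x}}(\boldsymbol{\xi})}\right)-g\!\left(\frac{Q(\boldsymbol{\xi}_{-i};\boldsymbol{\theta})}{Q(\boldsymbol{\xi};\boldsymbol{\theta})}\right)\right]^2\Bigg\},
\end{aligned} \tag{3}
$$

where $\boldsymbol{\xi}$ runs over $\{-1,+1\}^n$. This is Eq. (13) of [2], with $Z$ cancelled from the model ratios. The main theorem of that paper, its Theorem 1, says that the unknown data ratios can be removed from (3) at the cost of an additive constant. The original proof expands both squares, transforms the cross terms, and reassembles a square over a common denominator.

Later work explained the result by placing it in more general frameworks. The objective was rewritten in terms of conditional probabilities in [3,4]. Dawid, Lauritzen and Parry [5] identified the method with the Brier score of the conditional distributions. It has also been recovered from Bregman divergences [6,7] and from Stein operators [8]. The simplest earlier proof that we know applies the Pythagorean theorem to conditional expectations, as in Koehler, Heckett and Risteski [9, Section 5.2]. This is equivalent to the Brier score argument.

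Here we give a proof that works directly on (3). Section 2 states the theorem and describes the two symmetries behind it. It also gives an example which settles a misprint in the original statement. Section 3 compares the argument with the earlier ones. The complete proof is Appendix A.

## 2 Ratio matching by pairwise cancellation

### 2.1 Statement and analysis of result

The theorem is as follows; see Appendix A for the proof.

**Theorem 1 (Hyvärinen [2])** *Let $P_{\mathbf{x}}$ and $Q(.;\boldsymbol{\theta})$ be positive on $\{-1,+1\}^n$. Then*

$$J_{RM}(\boldsymbol{\theta})=\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}(\boldsymbol{\xi})\sum_{i=1}^n g^2\!\left(\frac{Q(\boldsymbol{\xi};\boldsymbol{\theta})}{Q(\boldsymbol{\xi}_{-i};\boldsymbol{\theta})}\right)-\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}(\boldsymbol{\xi})\sum_{i=1}^n g^2\!\left(\frac{P_{\mathbf{x}}(\boldsymbol{\xi})}{P_{\mathbf{x}}(\boldsymbol{\xi}_{-i})}\right). \tag{4}$$

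*In particular, $J_{RM}$ equals the first term up to a constant independent of $\boldsymbol{\theta}$.*

The first term is an expectation of a known function, so it can be estimated by a sample average. The data need not follow the model.

The proof uses two properties of $g$:

$$g(1/u)=1-g(u)\qquad\text{and}\qquad g(1/u)=u\,g(u). \tag{5}$$

By the first, the matching error in (3) changes sign under a flip. By the second, the weight $P_{\mathbf{x}}(\boldsymbol{\xi})\,g(P_{\mathbf{x}}(\boldsymbol{\xi})/P_{\mathbf{x}}(\boldsymbol{\xi}_{-i}))$ is unchanged. Their product therefore sums to zero. These properties also account for the choice of $g$, since equating the two right-hand sides in (5) gives (2).

Positivity of $P_{\mathbf{x}}$ is assumed only to match [2]. To drop it, set $g(\infty)=0$ and read terms of weight $P_{\mathbf{x}}(\boldsymbol{\xi})=0$ as zero. For each $i$, discard the pairs $\{\boldsymbol{\xi},\boldsymbol{\xi}_{-i}\}$ of total probability zero. No ratio $0/0$ remains, and Appendix A applies unchanged. Thus (4) also holds exactly when $P_{\mathbf{x}}$ is the empirical distribution of a sample.

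### 2.2 Example: a single binary variable

In the manuscript of [2], the displayed statement (Eq. (14) there) has the ratio of the $Q$'s inverted. The orientation in (4) is the one reached in the last line of the proof in [2], and the one quoted in [6]. A disagreement with the formulas of [2] was also noted in [5]. The smallest example shows that the inverted form must be a misprint.

Take $n=1$, $P_{\mathbf{x}}(+1)=p$ and $P(+1;\theta)=\theta$, with $0<p,\theta<1$. Then $J_{RM}(\theta)=(\theta-p)^2$, and the first term of (4) is

$$p(1-\theta)^2+(1-p)\theta^2=(\theta-p)^2+p(1-p), \tag{6}$$

in agreement with the theorem. With the ratio inverted, it would be

$$p\theta^2+(1-p)(1-\theta)^2=(\theta-(1-p))^2+p(1-p), \tag{7}$$

which is minimized at $1-p$ instead of $p$.

## 3 Comparison with earlier proofs

The closest earlier argument is the one by conditional expectations [5,9]. Let $m_i$ and $m_i^{\boldsymbol{\theta}}$ be the conditional means of $x_i$ given the other variables, under the data and the model respectively, and let $E$ denote expectation over the data. To lead from (3) to (4), that argument needs four steps:

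1. Convert the four values of $g$ in (3) into conditional probabilities, and these into conditional means, to get $J_{RM}=\frac14\sum_i E\{(m_i-m_i^{\boldsymbol{\theta}})^2\}$.
2. Show, or quote, that $x_i-m_i$ is orthogonal to every function of the other variables.
3. Apply the Pythagorean theorem to $x_i-m_i^{\boldsymbol{\theta}}=(x_i-m_i)+(m_i-m_i^{\boldsymbol{\theta}})$.
4. Convert $(x_i-m_i^{\boldsymbol{\theta}})^2$ back into a function of a ratio of the $Q$'s, for either sign of $x_i$.

Appendix A dispenses with both conversions, because it uses only quantities already present in (3). In place of the projection property in step 2, it uses the symmetry of $ab/(a+b)$ in $a$ and $b$. A single sign change serves both to merge the two squares in (3) and to cancel the cross term. The only algebra left is the formula for a difference of squares.

The two arguments are related. After the conversions, the vanishing sum (A.2) is an instance of the orthogonality in step 2. What we add is that this relation can be read directly from the ratios, so that the conditional framework is not needed at all. Similarly, the short calculation in [6] starts from a general Bregman cost for a mixture of the data and the flipped data. To obtain Theorem 1 from it, one must also derive that cost and identify the divergence with (3).

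The individual ingredients are known. Re-indexing a sum by a flip occurs in the original proof [2], and the first identity in (5) is used in [6]. The invariance of the weight is the detailed balance relation for Barker's acceptance probability [10]. Cancellation under a sign-reversing involution is a standard device. We have not seen Theorem 1 proved by combining them.

## 4 Conclusion

We proved the ratio matching theorem from two symmetries under the flip of one variable: the error is odd and the weight is even. The argument uses no outside result, identifies the additive constant, and covers data distributions with zeros.

## A Proof of Theorem 1

Fix $i$ and $\boldsymbol{\theta}$, and consider the following two functions of $\boldsymbol{\xi}$:

$$r=g\!\left(\frac{P_{\mathbf{x}}(\boldsymbol{\xi})}{P_{\mathbf{x}}(\boldsymbol{\xi}_{-i})}\right),\qquad s=g\!\left(\frac{Q(\boldsymbol{\xi};\boldsymbol{\theta})}{Q(\boldsymbol{\xi}_{-i};\boldsymbol{\theta})}\right).$$

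The flip $\boldsymbol{\xi}\leftrightarrow\boldsymbol{\xi}_{-i}$ inverts both ratios. Since $g(1/u)=1-g(u)$, it changes the sign of $s-r$. In particular, both squares in (3) equal $(s-r)^2$. The flip does not change

$$P_{\mathbf{x}}\,r=\frac{P_{\mathbf{x}}(\boldsymbol{\xi})\,P_{\mathbf{x}}(\boldsymbol{\xi}_{-i})}{P_{\mathbf{x}}(\boldsymbol{\xi})+P_{\mathbf{x}}(\boldsymbol{\xi}_{-i})}, \tag{A.1}$$

so the terms at $\boldsymbol{\xi}$ and $\boldsymbol{\xi}_{-i}$ cancel in the sum

$$\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}\,r\,(s-r)=0. \tag{A.2}$$

Adding twice (A.2) to the $i$-th term of (3) gives

$$\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}\,(s-r)^2=\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}\,(s+r)(s-r)=\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}\,s^2-\sum_{\boldsymbol{\xi}}P_{\mathbf{x}}\,r^2. \tag{A.3}$$

Summing over $i$ gives (4). ∎

## References

[1] Hyvärinen, A., 2005. Estimation of non-normalized statistical models by score matching. *J. of Machine Learning Research*, 6:695–709.

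[2] Hyvärinen, A., 2007. Some extensions of score matching. *Computational Statistics & Data Analysis*, 51(5):2499–2512. Equation numbers refer to the author's manuscript.

[3] Lyu, S., 2009. Interpretation and generalization of score matching. In *Proc. Conf. on Uncertainty in Artificial Intelligence*. arXiv:1205.2629.

[4] Marlin, B. M., de Freitas, N., 2011. Asymptotic efficiency of deterministic estimators for discrete energy-based models: Ratio matching and pseudolikelihood. In *Proc. Conf. on Uncertainty in Artificial Intelligence*. arXiv:1202.3746.

[5] Dawid, A. P., Lauritzen, S., Parry, M., 2012. Proper local scoring rules on discrete sample spaces. *Annals of Statistics*, 40(1):593–608.

[6] Gutmann, M. U., Hirayama, J., 2011. Bregman divergence as general framework to estimate unnormalized statistical models. In *Proc. Conf. on Uncertainty in Artificial Intelligence*. arXiv:1202.3727.

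[7] Kanamori, T., Takenouchi, T., 2016. Graph-based composite local Bregman divergences on discrete sample spaces. arXiv:1604.06568.

[8] Nagai, M., Yano, K., 2026. A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

[9] Koehler, F., Heckett, A., Risteski, A., 2023. Statistical efficiency of score matching: The view from isoperimetry. In *Proc. Int. Conf. on Learning Representations*. arXiv:2210.00726.

[10] Barker, A. A., 1965. Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Australian J. of Physics*, 18:119–133.
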